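# When does the nearest neighbour entropy test of normality favour heavy tails?

Claude

*Autonomous unpublished manuscript*

Goria, Leonenko, Mergel and Novi Inverardi found by simulation that their test of normality, built on the $k$th nearest neighbour entropy estimate, is strong against heavy tails. We identify a mechanism for this when $k$ grows at least as a power of the sample size $N$ and $k=o(N)$. On the line, under von Mises type conditions, the estimate is shifted by $k/N$ times an explicit function of the two extreme value indices. We derive the local power of the test against smooth transformations of a normal variable. Against lighter tails the best $k$ has order $\sqrt N$, the best detection rate is $N^{-3/8}$, and beyond $k=N^{2/3}$ the power can tend to zero. Against heavier tails the rate worsens between $k=N^{1/2}$ and $k=N^{2/3}$, and then improves towards $N^{-1/2}$. In every dimension $m\ge2$ the preference is reversed, for an explicit family of alternatives and a range of large $k$.

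*Keywords:* Entropy; Nearest neighbours; Goodness-of-fit test; Local power; Extreme value index

## 1. Introduction

Let $X_1,\dots,X_N$ be independent random vectors in $R^m$ with density $f$ and entropy $H=-\int f\ln f$. Write $\rho_{i,k}$ for the distance from $X_i$ to its $k$th nearest neighbour, $V_m$ for the volume of the unit ball and $\psi$ for the digamma function. The estimate

$$H_{k,N}=\frac1N\sum_{i=1}^N\ln(V_m\rho_{i,k}^m)+\ln(N-1)-\psi(k)\tag{1}$$

is due to Kozachenko and Leonenko [1] for $k=1$, and to Goria *et al.* [2] and Singh *et al.* [3] for general $k$. With $\Sigma_N$ the sample covariance matrix, the test of ref. [2] rejects normality for large values of

$$T_N=\tfrac12\ln\{(2\pi e)^m\det\Sigma_N\}-H_{k,N}.\tag{2}$$

Our starting point is table 2 of ref. [2]. There the test does well against heavy tails and poorly against short ones. For $N=30$, the most powerful $k$ is 11, 12 or 13 against the Laplace, Student and Cauchy laws, but 3 or 5 against the uniform and beta laws. Yet $T_N$ estimates a Kullback–Leibler divergence, which to leading order is the same for a small perturbation and for its opposite. We ask where the preference comes from, how it affects the choice of $k$, and whether it survives when $m\ge2$.

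Asymptotic normality of $H_{1,N}$ was proved by Delattre and Fournier [4]. Berrett *et al.* [5] treated $k$ growing more slowly than $N^{2/5}$. For $m\le3$ and regular densities they showed that $H_{k,N}+N^{-1}\sum\ln f(X_i)=o_P(N^{-1/2})$. They also expanded the bias for $m\ge3$, bounded it on the line, and computed it for the uniform law. Under normality their result gives $\sqrt N\,T_N\to0$, so it does not determine the local power. Tests of this type have been calibrated by simulation [2, 6].

More is known for spacings, on which the test of Vasicek [7] is based; see Cressie [8] and Jammalamadaka *et al.* [9]. Hall [10] found that spacings tests of uniformity change behaviour when the order of the spacings passes $\sqrt N$. The first of our two critical orders of $k$ is an analogue of his.

Section 2 describes how the tails enter the estimate. Section 3 answers the three questions for local alternatives, and section 4 contains the proofs.

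## 2. The estimate with a growing number of neighbours

Throughout the paper,

$$N^{a_0}\le k=o(N)\ \text{ for some } a_0>0,\qquad K=k+1,\qquad n=N/K.\tag{3}$$

In this section $m=1$. The density $f$ may depend on $N$. It is positive on an open interval and zero elsewhere, and $F$ is its distribution function. We assume that $\ell(u)=-\ln f(F^{-1}(u))$ is twice continuously differentiable and that, for a constant $A$,

$$|\ell^{(j)}(u)|\le A\,\{\min(u,1-u)\}^{-j},\qquad j=1,2,\tag{4}$$

$$-u\ell'(u)\to1+\gamma_-,\qquad u\ell'(1-u)\to1+\gamma_+\qquad\text{as }(u,1/N)\to(0,0).\tag{5}$$

For fixed $f$, (5) is the von Mises condition and $\gamma_\pm$ are the extreme value indices [11]. The pair $(\gamma_-,\gamma_+)$ is $(0,0)$ for the normal law, $(1,1)$ for the Cauchy law and $(-1,-1)$ for the uniform law.

Let $Q$ be a function with continuous derivative $q>0$ on $(0,n)$ or on $(0,\infty)$. For $s\in[1/2,2]$, let $r=r(t,s)$ be the radius for which the interval

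$$I(t,s)=\{v:|Q(v)-Q(t)|\le r\}$$

has length $s$. Put $g(t,s)=\ln\{2r/q(t)\}$, let $\dot g$ be its right derivative in $s$, and define

$$B=\int g(t,1)\,dt,\qquad h(z)=1+g(z,1)-\int\dot g(t,1)\,1\{z\in I(t,1)\}\,dt.$$

For $Q(t)=F^{-1}(t/n)$ on $(0,n)$ we write $B_N$ and $h_N$. For $Q_\gamma(t)=\int_1^tv^{-1-\gamma}dv$ on $(0,\infty)$ we write $B(\gamma)$ and $\sigma^2(\gamma)=\int h^2$.

**THEOREM 1** *Suppose that (3)–(5) hold, and let $\tau_N^2=\frac{11N}{6k}+k\{\sigma^2(\gamma_-)+\sigma^2(\gamma_+)\}$. Then $B_N\to B(\gamma_-)+B(\gamma_+)$ and, in distribution,*

$$\frac1{\tau_N}\Big\{NH_{k,N}+\sum_{i=1}^N\ln f(X_i)-KB_N\Big\}\longrightarrow\mathcal N(0,1).$$

*Here $0<\sigma^2(\gamma)<\infty$ and*

$$B(\gamma)=\int_0^\infty\Big(\frac1{e_\gamma(x)-e_\gamma(-x)}-\frac1{2x}\Big)\frac{dx}x,\qquad e_\gamma(x)=(1-\gamma x)_+^{-1/\gamma},\quad e_0(x)=e^x.\tag{6}$$

*The function $B$ is strictly decreasing on $[-1/2,\infty)$, and $B(-1)=\ln2-\frac12$, $B(0)=-\frac12\ln2$, $B(1)=-1$.*

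The value $B(-1)$ agrees with Example 1 of ref. [5]. For fixed $f$ and the rule $k=[\sqrt N+0.5]$ used in ref. [2], Theorem 1 gives

$$\sqrt N(H_{k,N}-H)\longrightarrow\mathcal N\big(B(\gamma_-)+B(\gamma_+),\ \mathrm{Var}\ln f(X_1)\big).$$

The limiting mean is $-\ln2$ for normal data and $-2$ for Cauchy data. Heavy tails thus lower the estimate, and raise $T_N$, by an amount unrelated to the divergence from normality.

## 3. Test for normality

Fix $\alpha\in(0,1)$. The test rejects when $T_N$ exceeds its upper $\alpha$-point under the standard normal law. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 3.1 *The univariate test*

Let $w\in C^2(R^1)$ be nonconstant, with $w''$ bounded and $w'(z)/z\to\beta_\pm$ as $z\to\pm\infty$. The alternatives are the laws of

$$G_\varepsilon(Z)=\int_0^Ze^{\varepsilon w(v)}dv,\qquad Z\sim\mathcal N(0,1).\tag{7}$$

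Their extreme value indices are $\varepsilon\beta_\pm$. With $w_j$ the coefficients of $w$ in the orthonormal Hermite basis, put

$$\beta=\beta_-+\beta_+,\qquad d=\frac12\sum_{j\ge1}\frac{j+2}{j+1}w_j^2>0.$$

The main example is $w(z)=z^2/2$, for which $\beta=2$ and $d=1/3$. It gives Pareto type tails for $\varepsilon>0$, bounded support for $\varepsilon<0$, and the uniform law for $\varepsilon=-1$.

**THEOREM 2** *Let $m=1$, let (3) hold and let $\varepsilon=\varepsilon_N\to0$. The power against (7) equals*

$$\Phi\left(\frac{(d+o(1))\,N\varepsilon^2+(\pi^2\beta/16+o(1))\,k\varepsilon}{\{11N/(6k)+2\sigma^2(0)k\}^{1/2}}-z_\alpha\right)+o(1).\tag{8}$$

The first term in the numerator comes from the divergence. The second is odd in $\varepsilon$. When it dominates, the test acts as a one-sided test for the sum of the two extreme value indices.

**COROLLARY** *In Theorem 2 let $\beta>0$, and define $b_\pm(a)$ by the following table.*

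| | $0<a\le\frac12$ | $\frac12\le a\le\frac23$ | $\frac23\le a<1$ |
|---|---|---|---|
| $b_+(a)$, heavier tails | $(1+a)/4$ | $(2-a)/4$ | $a/2$ |
| $b_-(a)$, lighter tails | $(1+a)/4$ | $(2-a)/4$ | $1-a$ |

(i) *Let $k=[N^a]$ and $\varepsilon=\pm N^{-b}$ with $b>0$. The power tends to 1 if $b<b_\pm(a)$, and to $\alpha$ if $b>b_+(a)$. It tends to 0 if $\varepsilon<0$ and $b_-(a)<b<b_+(a)$.*

(ii) *Let $\varepsilon$ be a negative constant times $N^{-3/8}$. Among all sequences (3), the upper limit of the power is maximized by $k\sim(11N/12)^{1/2}/\sigma(0)$, and the maximum lies in $(\alpha,1)$.*

(iii) *If $\sqrt N\varepsilon\to+\infty$, the power tends to 1 for some sequence (3).*

### 3.2 *The multivariate test*

**THEOREM 3** *Let $m\ge2$, and let the coordinates of $X_1$ be independent with law (7), where $w(z)=z^2/2$. Let $k=[N^a]$ with $0<a<1$, put $\theta=2(1-a)/m$, and suppose that*

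$$\theta<b<a/2-\theta.$$

*Then the power tends to 0 for the heavy tailed alternative $\varepsilon=N^{-b}$, and to 1 for the short tailed alternative $\varepsilon=-N^{-b}$.*

Such values of $b$ exist whenever $a>8/(m+8)$.

*Remark* The Corollary has the same pattern as table 2 of ref. [2], but it is asymptotic and proves nothing about samples of size 30. We do not treat fixed $k$ or $k$ proportional to $N$. Theorem 3 exhibits a region of reversal and does not give the full detection boundary for $m\ge2$.

## 4. Proofs

We begin with three lemmas, under the assumptions of Theorem 1 and with $Q(t)=F^{-1}(t/n)$. The letters $C,c$ denote positive constants, $N$ is large, $L=\ln N$ and $\bar t=\min(t,n-t)$.

Let $y_-<y_+$ be the ends of $I(t,s)$. Put $\varphi_\pm=1/q(y_\pm)$, except that $\varphi_-=0$ if $y_-=0$ and $\varphi_+=0$ if $y_+=n$. The length of the interval has right derivative $\varphi_-+\varphi_+$ in $r$, so

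$$\dot g=\frac1{r(\varphi_-+\varphi_+)}.\tag{9}$$

**LEMMA 1** *The following hold, (i) and (ii) uniformly in $s\in[1/2,2]$.*

(i) $|g|\le C(1+\ln^+(1/\bar t))$ *and* $0<\dot g\le C$.

(ii) *Let $\bar t\ge3$. Then $y_+=t+s/2+O(1/\bar t)$, and $I(t,s)\supset[t-c_0,t+c_0]$ for a constant $c_0\in(0,1/4]$. The quantities $g-\ln s$, $\dot g-1/s$ and $\ln\partial_ty_+$ are $O(\bar t^{-2})$. The functions $\dot g$ and $\partial_ty_+$ are uniformly Lipschitz in $s$.*

(iii) *Fix $t$ and let $N\to\infty$, $s\to1$. Then $y_\pm$ and $g$ converge to their values at $(t,1)$ for $Q_{\gamma_-}$. So does $\dot g$, except for at most one $t$. The reflected statement holds at the right end.*

*Proof* By (4), $|(\ln q)^{(j)}(v)|\le A\bar v^{-j}$ for $j=1,2$. If $t\le3$, then $1/2\le y_+\le5$. Hence

$$2r\ge Q(y_+)-Q(y_+-\tfrac14)\ge cq(y_+),\qquad r=Q(y_+)-Q(t)\le Ct^{-A}q(y_+),$$

and $|\ln q(t)-\ln q(y_+)|\le C(1+|\ln t|)$. With (9) and reflection, this proves (i) for $\bar t\le3$.

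If $\bar t\ge3$, then $q$ varies by a bounded factor on $I(t,s)$, which gives $c_0$. About the midpoint $y_0$ of the interval,

$$q(y_0+v)=q(y_0)\{1+\lambda v+O(\bar t^{-2})\},\qquad\lambda=O(1/\bar t).$$

The equation $2Q(t)=Q(y_-)+Q(y_+)$ gives $t-y_0=O(1/\bar t)$ and $\partial_ty_+=2q(t)/\{q(y_-)+q(y_+)\}$. Each of

$$q(t),\qquad 2r/s,\qquad\{q(y_-)+q(y_+)\}/2,\qquad2/(\varphi_-+\varphi_+)$$

therefore equals $q(y_0)\exp O(\bar t^{-2})$. The Lipschitz property follows from $|\partial_sy_\pm|\le1$. This proves (ii) and the rest of (i).

By (5), $q(v)/q(1)=v^{-1-\gamma_-+o(1)}$ uniformly for bounded $v$. So $(Q-Q(1))/q(1)$ and its derivative converge locally uniformly on $(0,\infty)$ to $Q_{\gamma_-}$ and its derivative, and the values at $0+$ converge too. It follows that $r/q(1)$, $y_\pm$, $g$ and $q(1)\varphi_+$ converge. Also $q(1)\varphi_-$ converges to its value for $Q_{\gamma_-}$, unless the limiting ball ends exactly at $Q_{\gamma_-}(0+)$. That happens for at most one $t$. ∎

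**LEMMA 2** *We have $|h_N(z)|\le C(1+\ln^+(1/\bar z))(1+\bar z)^{-2}$ and $\int h_N^2\to\sigma^2(\gamma_-)+\sigma^2(\gamma_+)$. The assertions of Theorem 1 about $B_N$, $B(\gamma)$ and $\sigma^2(\gamma)$ hold.*

*Proof* For $\bar z\ge4$, the integral in the definition of $h_N$ equals $\int_z^{z+1}(\dot g/\partial_ty_+)\,dy_+=1+O(\bar z^{-2})$. The bound now follows from Lemma 1. Dominated convergence gives the two limits and the finiteness of $\sigma^2$.

For $Q_\gamma$ and $s=1$, put $x=r/(tq(t))$ and $\Delta(x)=e_\gamma(x)-e_\gamma(-x)$. Then $y_\pm=te_\gamma(\pm x)$, $t=1/\Delta(x)$ and $g=\ln(2xt)$. Integration by parts gives

$$\int_0^Tg\,dt=Tg(T,1)-T+\int_{x(T)}^\infty\frac{dx}{x\Delta(x)}.$$

Since $\Delta(x)=2x+O(x^3)$ at zero, letting $T\to\infty$ gives (6). The cases $\gamma=\pm1$ are rational integrals. The case $\gamma=0$ follows from $1/\sinh x-1/x=2x\sum_{j\ge1}(-1)^j/(x^2+\pi^2j^2)$.

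Where $0<e_\gamma(x)<\infty$, we have $\partial_\gamma e_\gamma(x)=\int_0^xv\,e_\gamma(x)e_\gamma(v)^{2\gamma}dv$. For $\gamma\ge-1/2$ this exceeds $x^2/2$ when $x>0$ and is less than $x^2/2$ when $x<0$. So $\Delta$ increases with $\gamma$, and $B$ decreases strictly.

Finally, $h-g$ is bounded, while $g=\ln(2x/\Delta(x))$ diverges as $t\to0$ unless $\gamma=-1$. For $\gamma=-1$ we have $h(z)=1+\ln(1-z)-z$ on $(0,1/2)$. Hence $\sigma^2(\gamma)>0$. ∎

The points $t_i=nF(X_i)$ are uniform on $(0,n)$. Let $\eta$ be their counting measure and $\nu=\eta-K\,dt$. We also use the *Poisson model*, in which $\eta$ is a Poisson process of intensity $K$ on $(0,n)$, and denote its expectation by $E'$. We write $U\approx U'$ if $U-U'=o_P(\sqrt{n+K})$ in the original model.

**LEMMA 3** (i) *Let $R_j$, $j=0,1,\dots,[n]$, depend only on the points within a bounded distance of $j$. If $\sum E'R_j^2=o(n+K)$, then $\sum R_j\approx\sum E'R_j$.*

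(ii) *If $\chi$ is deterministic, uniformly bounded and supported in a square of bounded side, then $\iint\chi\,d\nu\,d\nu=O_P(K)$, with or without the diagonal.*

*Proof* Restrict $\eta$ to an interval of length at most $2n/3$. At a configuration of $j$ points, its original law has density

$$P(\mathrm{Poisson}(\mu)=N-j)/P(\mathrm{Poisson}(N)=N),\qquad\mu\ge N/3,$$

with respect to its Poisson law. This ratio is bounded. So for functions of such a restriction, bounds in probability pass from the Poisson model to the original one.

For (i), split the sum at $j=n/2$, a device going back to Le Cam [12]. By finite range dependence, each half has Poisson variance $o(n+K)$. In (ii), the off-diagonal part has Poisson mean zero and variance $O(K^2)$, and the diagonal part has first absolute moment $O(K)$. ∎

### 4.1 *Proof of Theorem 1*

Let $\Omega$ be the event that the points are distinct and $|\nu(I)|\le L\sqrt{K|I|}+L^2$ for every interval $I$. Bernstein's inequality and a grid of mesh $1/K$ show that $\Omega^c$ has probability $O(e^{-cL^2})$ in both models. Pathwise statements below are made on $\Omega$. The variables whose moments we take are bounded by polynomials in $N+\eta(0,n)$, so $\Omega^c$ contributes $O(e^{-cL^2})$ to those moments.

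Put $\delta=2LK^{-1/2}$. Let $S(t)$ be the least $s$ with $\eta(I(t,s))\ge K$, truncated to $[1-\delta,1+\delta]$. For $\bar t\ge2$, define $S^-(t)$ and $S^+(t)$ in the same way from the intervals $[t-s,t)$ and $(t,t+s]$.

On $\Omega$ the truncation has no effect, and $KS+\nu(I(t,S))=K+O(1)$. This gives a representation of Bahadur's type [13]:

$$S(t)-1=-K^{-1}\nu(I(t,1))+O(L^2K^{-3/4}).\tag{10}$$

Likewise $S^\pm-1=-U^\pm+O(L^2K^{-3/4})$, where $U^-(t)=\nu([t-1,t))/K$ and $U^+(t)=\nu((t,t+1])/K$.

Put $\xi(t)=g(t,S(t))-g(t,1)$. Since $\rho_{i,k}=r(t_i,S(t_i))$ and $1/q(t_i)=nf(X_i)$,

$$NH_{k,N}+\sum\ln f(X_i)=\int g(t,1)\,d\eta+\int\xi\,d\eta+N(\ln K-\psi(k))+O(1).\tag{11}$$

Let $M=[4,n-4]$ and $M^c=(0,n)\setminus M$. We expand the three terms of

$$\int\xi\,d\eta=\int_{M^c}\xi\,d\eta+\int_M\xi\,d\nu+K\int_M\xi\,dt,$$

using the notation

$$J(\kappa)=\frac1{2K}\iint_{x\ne y}\kappa(|x-y|)\,d\nu(x)\,d\nu(y).$$

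*Step 1: the ends.* Let $\omega(t)=\sup_{|s-1|\le\delta}|\dot g(t,s)-\dot g(t,1)|$. By Lemma 1, $\int_{M^c}\omega\,dt\to0$, so $\int_{M^c}\omega\,d\eta=o_P(K)$. Doob's inequality in the Poisson model, transferred as in Lemma 3, and (10) give $\sup_{M^c}|S-1|=O_P(K^{-1/2})$. Moreover,

$$\xi(t)=-K^{-1}\dot g(t,1)\nu(I(t,1))+O\big(\omega(t)|S(t)-1|+L^2K^{-3/4}\big).$$

Integrating against $\eta=K\,dt+\nu$ and using Lemma 3(ii), we obtain

$$\int_{M^c}\xi\,d\eta\approx-\int_{M^c}\dot g(t,1)\nu(I(t,1))\,dt.\tag{12}$$

*Step 2: the integral against $\nu$.* Put $u(t)=\xi(t)+K^{-1}\nu([t-\frac12,t+\frac12])$ for $t\in M$. By (10) and Lemma 1(ii),

$$u(t)^2\le CL^4K^{-1}(K^{-1/2}+1/\bar t).$$

Divide $M$ into cells $\Lambda$ of length between $c_0/2$ and $c_0$. For $t\in\Lambda$, all the intervals that define $u(t)$ contain $\Lambda$. Hence $u$ is determined on $\Lambda$ by $\eta(\Lambda)$ and the points outside $\Lambda$. Given these, the points in $\Lambda$ are independent and uniform. So, for any $t\in\Lambda$,

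$$E'\Big(\int_\Lambda u\,d\nu\Big)^2\le E'\Big[\{\eta(\Lambda)+\nu(\Lambda)^2\}\sup_\Lambda u^2\Big]\le CL^6(K^{-1/2}+1/\bar t).$$

The sum over the cells is $o(n+K)$, so Lemma 3(i) applies.

By the Mecke formula [14], $E'\int_Mu\,d\nu$ is $K$ times the integral over $M$ of the expected change in $u(t)$ when a point is added at $t$. Apart from truncation, this addition lowers $KS(t)$ from a gamma variable of shape $K$ to one of shape $k$. Since $\psi(K)-\psi(k)=1/k$, Lemma 1(ii) gives

$$E'\int_Mu\,d\nu=K\int_M\Big(\frac1K-\frac{1+O(\bar t^{-2})}k\Big)dt+o(1)=n-\frac Nk+O(1).$$

By Lemma 3(ii),

$$K^{-1}\int_M\nu([t-\tfrac12,t+\tfrac12])\,d\nu(t)=J(2\cdot1_{[0,1/2]})+n+O_P(1),$$

where $n$ comes from the diagonal. Therefore

$$\int_M\xi\,d\nu\approx-J(2\cdot1_{[0,1/2]})-N/k.\tag{13}$$

*Step 3: a change of variable.* Write $\dot g=s^{-1}\partial_ty_++\zeta$. By Lemma 1(ii), $\zeta=O(\bar t^{-2})$, and $|\zeta(t,s)-\zeta(t,1)|\le C\min(\delta,\bar t^{-2})$ for $|s-1|\le\delta$. So (10) gives

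$$K\int_M\int_1^{S(t)}\zeta\,ds\,dt=-\int_M\zeta(t,1)\nu(I(t,1))\,dt+O(L^2K^{1/4}).$$

The remaining part of $K\int_M\xi\,dt$ is

$$K\int_{1-\delta}^{1+\delta}\frac{ds}s\int_M\big(1\{s<S(t)\}-1\{s<1\}\big)\,\partial_ty_+(t,s)\,dt.$$

For fixed $s$, substitute $y=y_+(t,s)$. Unless $y$ is a sample point, $s<S(t)$ is equivalent to $s<S^-(y)$. The range of $y$ differs from $Y=[y_+(4,1),y_+(n-4,1)]$ by at most $\delta$ at each end, which causes an error $O(K\delta^2)=O(L^2)$. Thus

$$K\int_M\xi\,dt\approx K\int_Y\ln S^-\,dy-\int_M\zeta(t,1)\nu(I(t,1))\,dt.\tag{14}$$

*Step 4: the one-sided intervals.* We use an area identity in the spirit of Vervaat [15]. Since $\eta([y-S^-(y),y))=K$,

$$K(S^-(y)-1)=-KU^-(y)-\int\big(1\{y-S^-(y)\le x\}-1\{y-1\le x\}\big)\,d\nu(x).$$

The integrand vanishes unless $|y-x-1|\le\delta$. In that case $y-S^-(y)\le x$ is equivalent to $y\le x+S^+(x)$, because both say that $\eta((x,y))<K$.

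The integral of the integrand over $y\in Y$ is therefore $(S^+(x)-1)1\{x+1\in Y\}$, apart from an error $O(\delta)$ when $x+1$ is within $\delta$ of an end of $Y$. Those $x$ have $|\nu|$-measure $O(K\delta)$. Hence

$$K\int_Y(S^--1)\,dy=-K\int_YU^-dy+\int_{Y-1}U^+d\nu-\int_{Y-1}(S^+-1+U^+)\,d\nu+O(L^2).$$

The last integrand at $x$ depends only on points strictly to the right of $x$. By the Itô isometry in reversed time, its integral over a unit interval has Poisson mean zero and variance $O(L^4K^{-1/2})$. So the last integral is $\approx0$, by Lemma 3(i).

Next, $K\{\ln S^--(S^--1)+(U^-)^2/2\}$ is $O(L^3K^{-1/4})$. Its Poisson mean is $K(\psi(K)-\ln K)+\frac12+O(e^{-cL^2})$. By Lemma 3(i), its integral over $Y$ is $\approx N(\psi(K)-\ln K)+n/2$.

Lemma 3(ii) also gives

$$\int_{Y-1}U^+d\nu\approx J(1_{[0,1]}),\qquad\frac K2\int_Y(U^-)^2dy\approx J((1-v)_+)+\frac n2,$$

and by substitution $K\int_YU^-dy=\int_M\partial_ty_+(t,1)\,\nu(I(t,1))\,dt$. Inserting these relations in (14), we find

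$$K\int_M\xi\,dt\approx-\int_M\dot g(t,1)\nu(I(t,1))\,dt+J(v1_{[0,1]}(v))+N(\psi(K)-\ln K).\tag{15}$$

Now combine (11), (12), (13) and (15), and use $\nu((0,n))=0$. The constants cancel, leaving

$$NH_{k,N}+\sum\ln f(X_i)-KB_N\approx\int h_N\,d\nu-J(\kappa),\qquad\kappa(v)=2\cdot1_{[0,1/2]}(v)-v1_{[0,1]}(v).\tag{16}$$

*Step 5: asymptotic normality.* The right side of (16) is a $U$-statistic of the kind studied in ref. [16], and we treat it directly. Let $h^0$ be $h_N$ centred under the uniform law. Let $\kappa^0(x,y)$ be $\kappa(|x-y|)$ centred in each variable, so that $|\kappa^0|\le C(1\{|x-y|\le1\}+1/n)$. Up to $O(1)$, the right side of (16) is the sum of the martingale differences

$$D_j=h^0(t_j)-K^{-1}\sum_{i<j}\kappa^0(t_i,t_j).$$

Since $\int_{-1}^1\kappa(|v|)^2dv=11/3$, Lemma 2 gives

$$\sum ED_j^2\sim K\int h_N^2+\tfrac{11}6n\sim\tau_N^2,\qquad\sum ED_j^4\le CN(n^{-1}+K^{-2})=o(\tau_N^4).$$

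Put $h^1(x)=E\kappa^0(x,t_1)h^0(t_1)$ and $\kappa^1(x,y)=E\kappa^0(x,t_1)\kappa^0(y,t_1)$. Both are centred in each variable and have mean square $O(n^{-3})$, and $|\kappa^1|\le C/n$. The conditional variance of $D_j$ is

$$Eh^0(t_1)^2-\frac2K\sum_{i<j}h^1(t_i)+\frac1{K^2}\sum_{i,i'<j}\kappa^1(t_i,t_{i'}).$$

Its standard deviation is at most $C(K^{-1}N^{1/2}n^{-3/2}+K^{-2}N^{1/2}n^{-1}+K^{-2}Nn^{-3/2})$. Summing over $j$ gives $O(\sqrt K+\sqrt n)=o(\tau_N^2)$.

So the conditional variances sum to $\tau_N^2(1+o_P(1))$, and Lyapunov's condition holds. The martingale central limit theorem [17] completes the proof. ∎

### 4.2 *Proofs of Theorem 2 and the Corollary*

For the law (7), $\ell(u)=z^2/2+\varepsilon w(z)+\text{const}$, where $z=\Phi^{-1}(u)$. Mills' ratio shows that (4) and (5) hold, with $\gamma_\pm=0$, along every sequence $\varepsilon\to0$. Write $B_{N,\varepsilon}$ for $B_N$. We first show that along every such sequence

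$$\partial_\varepsilon B_{N,\varepsilon}\longrightarrow-\pi^2\beta/16.\tag{17}$$

We have $\partial_\varepsilon q=Wq$, where $W(t)=w(\Phi^{-1}(t/n))$. Here $|W^{(j)}(t)|\le C\bar t^{-j}$ for $j=1,2$, and $-tW'(t)\to\beta_-$ locally uniformly. Take $s=1$. Differentiating the relations $r=\int_t^{y_+}q=\int_{y_-}^tq$ and $y_+-y_-=1$ gives

$$\partial_\varepsilon g=\frac{\varphi_+\int_t^{y_+}(W(v)-W(t))q(v)\,dv+\varphi_-\int_{y_-}^t(W(v)-W(t))q(v)\,dv}{r(\varphi_-+\varphi_+)}.\tag{18}$$

The formula remains valid, without its second term, when $y_-=0$. Indeed, $q(v)/q(y_-)\le(y_-/v)^{1/2}$ for $0<y_-\le v\le5$. So the partial derivatives of $y_-$ as a function of $(\varepsilon,r)$ tend to zero with $y_-$, and this function is continuously differentiable.

The same inequality bounds (18) by $C(1+|\ln t|)$ for $t\le3$, and the right end is symmetric. For $\bar t\ge3$, the numerator of (18) is

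$$\tfrac12W'(t)\{(y_+-t)^2-(t-y_-)^2\}+O(\bar t^{-2})=O(\bar t^{-2}),$$

and the denominator is bounded below. We may therefore differentiate $B_{N,\varepsilon}$ under the integral sign and apply dominated convergence at each end.

At the left end, the limit has $q(v)=1/v$, $W(v)-W(t)=-\beta_-\ln(v/t)$, $\varphi_\pm=y_\pm=te^{\pm r}$ and $t=1/(2\sinh r)$. Then (18) equals $-\frac12\beta_-r\tanh r$. Its integral in $t$ is

$$-\frac{\beta_-}4\int_0^\infty\frac{r\,dr}{\sinh r}=-\frac{\pi^2\beta_-}{16}.$$

Adding the right end proves (17).

Let $f^*$ be the normal density with the mean and variance of $f$. Since $\|G_\varepsilon(Z)-Z\|_4=O(|\varepsilon|)$, Taylor's formula gives

$$\tfrac N2\ln(2\pi e\Sigma_N)=-\sum\ln f^*(X_i)+O_P(1).$$

The identity $\ln f(G_\varepsilon(Z))=\ln\phi(Z)-\varepsilon w(Z)$ shows that $\ln(f/f^*)(X_1)$ has variance $O(\varepsilon^2)$ and mean

$$D(\varepsilon)=\tfrac12\ln\mathrm{Var}\,G_\varepsilon(Z)-\varepsilon Ew(Z).$$

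Let $a_j$ be the Hermite coefficients of $e^{\varepsilon w}$. Then $\mathrm{Var}\,G_\varepsilon(Z)=\sum_{j\ge0}a_j^2/(j+1)$. Also $\ln a_0=\varepsilon Ew(Z)+\frac12\varepsilon^2\sum_{j\ge1}w_j^2+O(|\varepsilon|^3)$, and $(a_j-\varepsilon w_j)_{j\ge1}$ has Euclidean norm $O(\varepsilon^2)$. Hence $D(\varepsilon)=d\varepsilon^2+O(|\varepsilon|^3)$.

By Theorem 1, (17) and the mean value theorem,

$$NT_N+KB_{N,0}=(d+o(1))N\varepsilon^2+\Big(\frac{\pi^2\beta}{16}+o(1)\Big)k\varepsilon+\tau_N\mathcal Z_N+O_P(\sqrt N|\varepsilon|),$$

where $\mathcal Z_N\to\mathcal N(0,1)$ and the $o(1)$ terms are deterministic. The case $\varepsilon=0$ shows that the critical value of the left side is $\tau_N(z_\alpha+o(1))$. This proves (8) when $\sqrt N|\varepsilon|=o(\tau_N)$.

Along a subsequence with $\sqrt N|\varepsilon|\ge c\tau_N$, we have $|\varepsilon|\ge c\sqrt{k/N}$. Then $N\varepsilon^2$ dominates every other term, and both the power and (8) tend to 1. This proves Theorem 2.

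For part (i) of the Corollary, compare the orders $N^{1-2b}$, $N^{a-b}$ and $N^{\max(a,1-a)/2}$ of the three terms in (8).

In (ii), the second term of the numerator is eventually negative. The denominator is smallest at the stated $k$, where it has the order $N^{1/4}$ of the first term and the second term is negligible.

For (iii), choose $\sqrt N\le k=o(N)$ with $\sqrt k\,\varepsilon\to\infty$. ∎

### 4.3 *Proof of Theorem 3*

Let $\phi_m$ be the standard normal density on $R^m$ and $p=k/N$. Write $X_i=G_\varepsilon(Z_i)$, with $G_\varepsilon$ acting on each coordinate, and let $v=(\partial_\varepsilon G_\varepsilon)\circ G_\varepsilon^{-1}$. Then $\partial_\varepsilon f=-\mathrm{div}(fv)$.

All estimates below are uniform in $|\varepsilon|\le N^{-b}$. On the ball $|y|\le10\sqrt L$, the functions $G_\varepsilon(y)$, $\ln f(y)$ and $v(y)$ differ from $y$, $\ln\phi_m(y)$ and $(y_j^3/6)_{j\le m}$ by $O(N^{-b}L^C)$. The same holds for their derivatives up to order four.

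Let $\mathcal R=\{z:|z|^2\le4L\}$. For $z\in\mathcal R$ and $s\in[p/2,2p]$, put $x=G_\varepsilon(z)$. Let $r$ be the radius of the ball about $x$ that has probability $s$, and define

$$\tilde g(z,s)=\ln\{V_mr^mf(x)/s\},\qquad A_N(\varepsilon)=\int_{\mathcal R}\tilde g(z,p)\phi_m(z)\,dz.$$

Since $cp^{1/m}\le r\le|x|+1$, this ball lies in $|y|\le10\sqrt L$, and $|\tilde g|\le CL$.

We claim that $|s\,\partial_s\tilde g|\le C\sqrt L$. We have $s\,\partial_s\tilde g=ms/(r\Pi)-1$, where $\Pi$ is the surface integral of $f$ over the boundary of the ball. If $r\le L^{-1/2}$, then $f$ varies by a bounded factor on the ball, and the claim follows. Otherwise we use the Gaussian isoperimetric inequality [18], by which a set of Gaussian measure at most $1/2$ has Gaussian perimeter at least a constant times its measure. It gives $\Pi\ge cs$, and the claim follows again.

The probability $P_i$ of the ball with centre $X_i$ and radius $\rho_{i,k}$ has the beta$(k,N-k)$ law. So with probability tending to one, $Z_i\in\mathcal R$ and $|P_i/p-1|\le Lk^{-1/2}$ for all $i$. On this event,

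$$H_{k,N}+\frac1N\sum\ln f(X_i)=\frac1N\sum\big\{\tilde g(Z_i,P_i)+\ln((N-1)P_i)-\psi(k)\big\}.$$

Replace $P_i$ by $p$ and apply Chebyshev's inequality. Since the divergence from normality is $mD(\varepsilon)=O(\varepsilon^2)$, we obtain

$$T_N=-A_N(\varepsilon)+O(\varepsilon^2)+O_P(L^2k^{-1/2}).\tag{19}$$

It remains to find $A_N'$. Let $\langle\cdot\rangle$ denote the average over unit vectors $\omega$ with weight proportional to $f(x+r\omega)$. The centre of the ball moves with velocity $v(x)$, and its probability stays fixed. The divergence theorem therefore gives

$$\partial_\varepsilon\tilde g=\frac mr\big\langle(v(x+r\omega)-v(x))\cdot\omega\big\rangle-\mathrm{div}\,v(x).\tag{20}$$

This is $O(L)$ on $\mathcal R$. As a function of $r$, the right side is even and vanishes at zero. Its third derivative is $O((1+|z|)^5)$ for $|r|\le1$.

At $\varepsilon=0$ the weight is $e^{-rz\cdot\omega}$, and (20) equals

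$$m\sum_j\Big\langle\frac{z_j^2\omega_j^2}2+\frac{rz_j\omega_j^3}2+\frac{r^2\omega_j^4}6\Big\rangle-\frac{|z|^2}2.$$

The uniform average of $\omega_i^2\omega_j^2$ is $(1+2\delta_{ij})/\{m(m+2)\}$. So the coefficient of $r^2$ is $\Psi(z)/\{2(m+2)\}$, where

$$\Psi(z)=\Big(\sum_jz_j^4-\frac{|z|^4}m\Big)-3|z|^2+m.$$

The term in parentheses is nonnegative, and it vanishes identically only when $m=1$. It is the source of the reversal.

Let $\mathcal D=\{z:\phi_m(z)\ge pL^{3m/4}\}\subset\mathcal R$. Uniformly on $\mathcal D$, we have $r\sim\{p/(V_m\phi_m(z))\}^{1/m}$ and $r(1+|z|)=O(L^{-1/4})$. The complement of $\mathcal D$ has Gaussian measure $O(pL^{5m/4-1})$. Hence

$$A_N'(\varepsilon)=\frac{(p/V_m)^{2/m}}{2(m+2)}\int_{\mathcal D}\phi_m^{1-2/m}\big\{\Psi(z)+o(1)(1+|z|^4)\big\}\,dz+O(pL^{5m/4}).$$

For $m\ge3$, the weight $\phi_m^{1-2/m}$ is proportional to a normal density with variance $\lambda=m/(m-2)$ in each coordinate. The mean of $\Psi$ under that density is

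$$2(m-1)\lambda^2-3m\lambda+m=\frac{4m}{(m-2)^2}>0.$$

For $m=2$, we have $\Psi=\frac12(z_1^2-z_2^2)^2-3|z|^2+2$. The set $\mathcal D$ is a disc of radius $R$ with $R^2\sim2\ln(1/p)$, and $\int_{\mathcal D}\Psi\sim\pi R^6/12$. So $A_N'\sim\frac1{12}p\ln^3(1/p)$.

In both cases $A_N'$ is positive and equal to $N^{-\theta+o(1)}$. For $\varepsilon=\pm N^{-b}$, equation (19) becomes

$$T_N+A_N(0)=\mp N^{-b-\theta+o(1)}+O(N^{-2b})+O_P(L^2N^{-a/2}).$$

By the case $\varepsilon=0$ of (19), the critical value of the left side is $O(L^2N^{-a/2})$. The condition $\theta<b<a/2-\theta$ makes the first term on the right dominant. The test therefore accepts with probability tending to one when $\varepsilon>0$, and rejects with probability tending to one when $\varepsilon<0$. ∎
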